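# Where the two spikes meet: epoch-wise descents from zero initialization in the random feature model

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of the random feature model can have two spikes, one where the number of samples $n$ equals the input dimension $d$, and one where it equals the number of features $N$. We ask what gradient flow does where the spikes meet. In the high-dimensional limit at $n=N=d$, with a linear activation and no label noise, weight decay or initial weights, the training error tends to zero but the test error decreases to $\sqrt3\ln 2/\pi\approx0.382$. This is neither the ridgeless value $1/3$ nor the value $0$ reached at finite size. We find the scaling limit of the learning curve around this point. Depending on the parameters, it shows a long plateau followed by perfect generalization, or an epoch-wise double descent of order-one size that needs neither random initialization nor weight decay. We also count the epoch-wise descents of the limiting curve, for centered Lipschitz activations with a non-zero linear part. With weight decay three can occur, from zero initialization for nearly linear activations and from random initialization for ReLU. Their number is bounded by an absolute constant, which we do not compute.

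## 1 Introduction

The test error of a large model need not follow the classical U-shaped curve. It can descend twice as the model grows [2], as data are added, or as training proceeds [3]. It can also fall long after the training error has vanished, which is known as grokking [4].

The random feature (RF) model [5] is a standard setting for computing such effects. Its error at the end of training was obtained in [6]. As a function of the sample size, this error can have a *linear spike* at $n=d$ and a *non-linear spike* at $n=N$ [7]. For a linear activation the static phase diagram is described in [15, 16]. Bodin and Macris [1] computed the evolution under gradient flow, and observed a double plateau and an epoch-wise bump. Their plots of both structures use large random initial weights, and they remark that the second plateau seems to disappear at zero initialization.

Other accounts of epoch-wise descents place several scales in the covariance of the data, or couple the noise to particular features [8–11]. Grokking in linear regression has been obtained by thresholding the error [13], or by letting weight decay act on random initial weights [14]. These works leave open what the RF model can do on its own, with isotropic data and a start at zero.

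We approach this through a question raised by the time-dependent picture of [1]: *what does gradient flow do when the two spikes collide?* To our knowledge the dynamics at this point has not been studied. Our results, stated in Sect. 3, concern the limit in which $n,N,d$ grow proportionally.

**a.** At $n=N=d$, with a linear activation and no noise, weight decay or initial weights, the test error decreases to $h_0=\sqrt3\ln2/\pi$. The large-time and large-size limits do not commute. With label noise the merged spike grows like $t^{1/3}$ (Theorem 3.1).

**b.** At distance $\eta$ from this point the learning curve has a scaling limit on times of order $\eta^{-3}$ (Theorem 3.2). For a linear activation this gives grokking without noise, weight decay or initial weights. Adding a little noise gives an epoch-wise double descent whose size does not vanish with $\eta$, and whose second descent ends below the first (Corollary 3.3).

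**c.** From zero initialization, and away from the thresholds, an explicit noise level decides whether the final error is approached from above or from below (Theorem 3.4).

**d.** Epoch-wise *triple* descent occurs, and the number of descents is bounded uniformly over all parameters and all admissible activations (Theorem 3.5). The bound is not explicit. The additional descents come from small perturbations, and we make no claim about their size.

The analysis starts from a formula with a single time integral, in place of the double spectral integrals of [1]. Its Laplace transform is a two-point identity of the kind found in [11, 12], and we include a proof for the non-linear model. Near the collision, the algebraic curve behind this formula develops a cube-root singularity, which produces the plateau. The upper bound combines the rule of signs for Laplace integrals with o-minimality, in the spirit of the finiteness theorems for zeros of Abelian integrals [25].

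## 2 Random feature model

### 2.1 Model description

**Data and network.** We use the model of [1]. The teacher $\beta$, the rows $x_i$ of $X\in\mathbb R^{n\times d}$ and the rows $\theta_j$ of $\Theta\in\mathbb R^{N\times d}$ are independent standard Gaussian vectors. The labels are $Y=X\beta/\sqrt d+\xi$ with $\xi\sim\mathcal N(0,s^2I_n)$. The features are $Z=\sigma(X\Theta^T/\sqrt d)$. We let $n/d\to\phi$ and $N/d\to\psi$ in $(0,\infty)$, and put $c=\phi/\psi$.

**Gradient flow and errors.** The second layer starts at $a_0\sim\mathcal N(0,r^2I_N)$ and follows

$$\dot a_t=-\Big(\frac{Z^TZ}{N}+\delta\Big)a_t+\frac{Z^TY}{\sqrt N}.$$

Here $\delta\ge0$ is the weight decay, written $\lambda n/N$ in [1]. For a fresh sample with features $z_0$ and label $y_0$,

$$\mathcal H_t=\mathbb E_{z_0,y_0}\Big(y_0-\frac{z_0^Ta_t}{\sqrt N}\Big)^2,\qquad \mathcal H^{\rm train}_t=\frac1n\Big\|Y-\frac{Za_t}{\sqrt N}\Big\|^2 .$$

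We use the training error only when $\delta=0$.

**Activation.** Let $G\sim\mathcal N(0,1)$. Throughout, $\sigma$ is Lipschitz, $\mathbb E\sigma(G)=0$ and $\mu=\mathbb E[G\sigma(G)]\neq0$. Replacing $(\sigma,t,\delta,r)$ by $(\sigma/\mu,\mu^2t,\delta/\mu^2,|\mu|r)$ leaves the errors unchanged. We therefore take $\mu=1$ and set $\nu^2=\mathbb E\sigma(G)^2-1$. The linear activation has $\nu=0$, and the centered ReLU has $\nu^2=1-2/\pi$.

### 2.2 An integral representation of the test error

Write $q=1-\omega$ and

$$D(\omega)=\omega+\nu^2\frac{\omega}{q},\qquad L(\omega)=\frac{q\,(\phi-D)(\psi-D)}{\psi\,\omega}. \tag{1}$$

On the interval where $0<\omega<1$ and $D<\min(\phi,\psi)$, the function $L$ decreases from $+\infty$ to $0$. Let $\omega(\ell)$, $\ell>0$, be its inverse. In the notation of [1] this is $\mu t_1^x$ at $x=-\ell$. Define

$$P(\ell)=s^2+q,\qquad \kappa(\ell)=\frac{\phi\,\ell}{\phi-D}=c\Big(\frac{\psi q}{\omega}-q-\nu^2\Big). \tag{2}$$

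Values at $\ell=0$ are limits. For functions $f,g$ on $(0,\infty)$ we use the antisymmetric bracket

$$[f,g]_t=\int_0^t\big(f(w)\,g(2t-w)-g(w)\,f(2t-w)\big)\,dw .$$

**Proposition 2.1.** *There are finite, positive, compactly supported measures $\rho_\kappa,\rho_P,\rho_Y$ on $[0,\infty)$ such that*

$$\frac{\kappa(\ell)}{\ell}=1+\int\frac{\rho_\kappa(du)}{u+\ell},\qquad \frac{P(\ell)}{\ell}=\int\frac{\rho_P(du)}{u+\ell},\qquad \frac{P(\ell)}{\kappa(\ell)}=\int\frac{\rho_Y(du)}{u+\ell}. \tag{3}$$

*Set*

$$k(t)=\kappa(\delta)+\int_{u>0}\frac{u\,e^{-t(u+\delta)}}{u+\delta}\rho_\kappa(du),\qquad p(t)=P(\delta)+\int_{u>0}\frac{u\,e^{-t(u+\delta)}}{u+\delta}\rho_P(du). \tag{4}$$

*For each $t\ge0$, $\mathcal H_t$ converges in probability to*

$$\bar{\mathcal H}_t=p(2t)+[k,p]_t+r^2\int e^{-2t(u+\delta)}\rho_\kappa(du). \tag{5}$$

*If $r=\delta=0$, then $\mathcal H^{\rm train}_t$ converges in probability to $\bar{\mathcal H}^{\rm train}_t=\int e^{-2tu}\rho_Y(du)$.*

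The proof is in Appendix A. With $\mathcal L$ the Laplace transform, (4) is equivalent to

$$1+\mathcal Lk(\zeta)=\frac{\kappa(\delta+\zeta)}{\zeta},\qquad \mathcal Lp(\zeta)=\frac{P(\delta+\zeta)}{\zeta}. \tag{6}$$

Since $\ell\,\omega(\ell)\to\phi$ at infinity, $p'(0)=-\phi$. Hence every learning curve starts downwards.

### 2.3 Counting descents

A *chain of length $j$* is a sequence of times $t_0<\dots<t_j$ along which $\bar{\mathcal H}$ strictly falls, rises, falls, and so on. A curve has *at least $m$ descents* if it has a chain of length $2m-1$. By Proposition 2.1, a chain of the limiting curve is a chain of the finite system with probability tending to one.

## 3 Results and insights

### 3.1 Main results

Put

$$h_0=\frac{\sqrt3\,\ln2}{\pi}=0.382\ldots,\qquad h_1=\frac{2-2^{1/3}}{\Gamma(4/3)}.$$

**Theorem 3.1 (The collision point).** *Let $\phi=\psi=1$ and $\nu=r=0$.*

1. *If $s=\delta=0$, then $\bar{\mathcal H}_t$ decreases strictly from $1$ to $h_0$, while $\bar{\mathcal H}^{\rm train}_t\to0$. For every finite $n=N=d$, however, $\mathcal H_t\to0$ almost surely.*
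2. *If $s=0$, then $\lim_{\delta\downarrow0}\lim_{t\to\infty}\bar{\mathcal H}_t=1/3$.*
3. *If $s>0$ and $\delta=0$, then $\bar{\mathcal H}_t\sim h_1s^2t^{1/3}$ as $t\to\infty$.*

Bodin and Macris conjecture that the limits $t\to\infty$ and $d\to\infty$ commute, in a setting with $\delta>0$. Part 1 shows that this cannot be extended to $\delta=0$, even when both limits are finite. The growth in part 3 is slower than the $\sqrt t$ rate associated with the interpolation threshold in [17].

Next consider a sequence of parameters, with $r$ bounded, and a scale $\eta\downarrow0$ such that

$$\Big(\frac{\phi-1}{\eta},\ \frac{\psi-1}{\eta},\ \frac{\nu}{\eta},\ \frac{s^2}{\eta},\ \frac{\delta}{\eta^3}\Big)\longrightarrow(\hat\phi,\hat\psi,\hat\nu,\hat s^2,\hat\delta)\in\mathbb R^2\times[0,\infty)^3. \tag{7}$$

For $\ell>0$, let $Q(\ell)$ be the unique solution, with all three factors positive, of

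$$\ell=Q\,\Big(\hat\phi+Q-\frac{\hat\nu^2}{Q}\Big)\Big(\hat\psi+Q-\frac{\hat\nu^2}{Q}\Big). \tag{8}$$

**Theorem 3.2 (The critical window).** *Under (7), $\bar{\mathcal H}_{T/\eta^3}\to h(T)=[k_*,p_*]_T$ locally uniformly in $T>0$, where*

$$\mathcal Lk_*(\zeta)=\frac{Q^2+\hat\psi Q-\hat\nu^2}{\zeta},\qquad \mathcal Lp_*(\zeta)=\frac{\hat s^2+Q}{\zeta},\qquad Q=Q(\hat\delta+\zeta).$$

*As $T\downarrow0$,*

$$h(T)=h_0+h_1\Big(\hat s^2-\frac{\hat\phi+\hat\psi}{3}\Big)T^{1/3}+O(T^{2/3}). \tag{9}$$

*Moreover, $\bar{\mathcal H}_t\to h_0$ whenever $t\to\infty$ and $\eta^3t\to0$.*

**Corollary 3.3.** *Let $\nu=r=\delta=0$.*

1. *(Grokking.) Let $s=0$ and $\phi=\psi=1+\eta$. Then $\bar{\mathcal H}_t\to h_0$ in the range $1\ll t\ll\eta^{-3}$, and for all $t,\eta>0$,*
$$\bar{\mathcal H}^{\rm train}_t\le(2t)^{-2/3},\qquad \bar{\mathcal H}_t\le\frac{(1+\eta)^2}{\eta^3t}.$$

2. *(Double descent.) Let $\phi=1+\eta\hat\phi$, $\psi=1+\eta\hat\psi$ and $s^2=\eta\hat s^2$, with $\hat\phi>0$, $\hat\psi\ge0$ and*
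$$\frac{\hat\phi+\hat\psi}{3}<\hat s^2<h_0\,\hat\phi. \tag{10}$$
*There is $T_0>0$ such that, with $t_\eta=T_0/\eta^3$ and $\eta\downarrow0$,*
$$\bar{\mathcal H}_0\to1,\qquad \min_{t\le t_\eta}\bar{\mathcal H}_t\to h_0,\qquad \bar{\mathcal H}_{t_\eta}\to h(T_0)>h_0,\qquad \bar{\mathcal H}_\infty\to\frac{\hat s^2}{\hat\phi}<h_0 .$$

The region (10) is non-empty because $h_0>1/3$.

We now leave the window. Call the parameters *non-critical* if $\nu>0$ and $\phi\ne\psi$, or if $\nu=0$ and the minimum of $1,\phi,\psi$ is attained only once.

**Theorem 3.4 (The end of training).** *Let $r=0$ and let the parameters be non-critical. Let $\omega_-$ be the smallest positive critical point of $L$, and put*

$$S_c=\frac{\omega_-^2\,\kappa(\delta)}{c\,(\psi-\omega_-^2)}-1+\omega(\delta).$$

*If $s^2>S_c$, then $\bar{\mathcal H}_t<\bar{\mathcal H}_\infty$ for all large $t$, so early stopping strictly helps. If $s^2<S_c$, then $\bar{\mathcal H}_t>\bar{\mathcal H}_\infty$ for all large $t$.*

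**Theorem 3.5 (The number of descents).**

1. *For every sufficiently small $\nu\ge0$, there are parameters with $r=0$, $\delta>0$ and at least three descents.*
2. *For every $0<\nu<1$, which includes ReLU, there are parameters with $r=\delta=0$ and at least two descents. There are also parameters with $r,\delta>0$ and at least three descents.*
3. *There is an absolute constant $M$ such that, for all $(\phi,\psi,\nu,r,s,\delta)$, the curve $t\mapsto\bar{\mathcal H}_t$ has at most $M$ critical points in $(0,\infty)$.*

### 3.2 Insights

*The plateau is an aging effect.* In the setting of Theorem 3.1(1), identity (15) below says that $k$ is the renewal density of a process whose waiting times have tail $p$. Formula (16) then reads

$$\bar{\mathcal H}_t=2\,\mathbb P\big(\text{no renewal in }(t,2t]\big)-1 .$$

The waiting times are exponential with a random rate of law $\rho_P$, and $p(t)$ decays like $t^{-1/3}$. This is Bouchaud's trap model [20] with exponent $1/3$. The constant $h_0$ comes from the Dynkin–Lamperti arcsine law [21].

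*The ridge path misses the bump.* Training time is often identified with an inverse ridge penalty. Take $\hat\psi=\hat\nu=0$. By Lemma 4.3 the ridge error is $\kappa'P-\kappa P'$, which in the window equals $(2\hat s^2+Q)/(2\hat\phi+3Q)$. It moves monotonically from $1/3$ to $\hat s^2/\hat\phi$. Gradient flow has the same end point and, by (9), sets off in the same direction, but it starts from $h_0$. If the end point lies between $1/3$ and $h_0$, it must go up and then come down.

*Initial weights play no role in the window.* The limit $h$ does not depend on $r$. This distinguishes the plateau found here from the one observed in [1].

## 4 Proofs and analytical derivations

### 4.1 Three lemmas

By (3), $\omega=1+s^2-P$ extends holomorphically to $\operatorname{Im}\ell>0$. There $\operatorname{Im}\omega<0$, and both $L(\omega)=\ell$ and (2) remain valid. Put

$$\Delta(A,B)=\frac{(\phi-A)(\psi-A)}{A}-\frac{(B+\nu^2)^2}{B}.$$

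This is strictly decreasing in $A$ on $(0,\min(\phi,\psi))$. Expanding (1) gives

$$\psi L=\phi\psi\Big(\frac1\omega-1\Big)-(\phi+\psi)(q+\nu^2)+(q+\nu^2)^2\Big(\frac1q-1\Big). \tag{11}$$

Taking divided differences and using $1-q_1-q_2=\omega_1\omega_2-q_1q_2$, we obtain

$$\psi\,\frac{L(\omega_1)-L(\omega_2)}{\omega_2-\omega_1}=\Delta(\omega_1\omega_2,\,q_1q_2). \tag{12}$$

From now on $A=|\omega|^2$ and $B=|q|^2$.

**Lemma 4.1 (Spectral curve).**

1. *For $\operatorname{Im}\ell>0$, $\omega(\ell)$ is the only non-real solution of $L(\omega)=\ell$ with $A<\min(\phi,\psi)$ and $\Delta(A,B)>0$.*
2. *The function $\omega$ extends continuously to the real axis. At $\ell=-u<0$ one has $0<A<\min(\phi,\psi)$, and $\Delta(A,B)=0$ if $\omega$ is not real. On $(0,\infty)$ the measures $\rho_P,\rho_\kappa$ have densities, given by*
$$\rho_P(u)=\frac{|\operatorname{Im}\omega(-u)|}{\pi u}=\Lambda(u)\,\rho_\kappa(u),\qquad \Lambda(u)=\frac{A}{c(\psi-A)} .$$
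3. *If $\nu=0$ and $\omega(-u)$ is not real, then*
$$u=\frac{(\phi-A)(\psi-A)(\phi\psi-A)}{\psi A^2}. \tag{13}$$

*Proof.* With $\omega_2=\bar\omega_1$, (12) gives $\psi\operatorname{Im}\ell=-\Delta(A,B)\operatorname{Im}\omega$. So $\Delta>0$ on the upper half-plane, and $A$ never equals $\phi$ or $\psi$ there. As $A\to0$ at infinity, $A<\min(\phi,\psi)$ throughout.

Suppose $\omega_1,\omega_2$ both satisfy the inequalities in part 1. Then
$$|\phi-\omega_1\omega_2|^2\ge(\phi-A_1)(\phi-A_2),\qquad |q_1q_2+\nu^2|^2\le(B_1+\nu^2)(B_2+\nu^2),$$
and the first bound also holds with $\psi$ in place of $\phi$. So the first term of $\Delta(\omega_1\omega_2,q_1q_2)$ is larger in modulus than the second. By (12), $L(\omega_1)=L(\omega_2)$ forces $\omega_1=\omega_2$.

Since $\omega$ is bounded, its cluster set at a real point $\ell$ is connected. It lies in the finite set $L^{-1}(\ell)$, so it is a single point. At $\ell=-u<0$ this point is neither $0$ nor $1$, as each of these is a pole or a zero of $L$. Then $\Delta\ge0$ implies $A<\min(\phi,\psi)$. If $\omega$ is not real, (12) gives $\Delta=0$. By (2), $\operatorname{Im}P=-\operatorname{Im}\omega$ and $\operatorname{Im}\kappa=-c(\psi/A-1)\operatorname{Im}\omega$. Stieltjes inversion gives the densities.

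For $\nu=0$, the equation $L(\omega)=-u$ is a real cubic whose roots have product $\phi\psi$. If two roots are $\omega,\bar\omega$, the third is $\phi\psi/A$. Thus $u=-L(\phi\psi/A)$, which is (13). ∎

**Lemma 4.2 (Continuity).** *Let $f_j$ be non-negative, non-increasing and convex on $(0,\infty)$. Suppose $\mathcal Lf_j$ converges pointwise on $(0,\infty)$ to a finite function $F$ with $F(\infty)=0$. Then $F=\mathcal Lf$ for a function $f$ of the same kind, and $f_j\to f$ locally uniformly and in every $L^1(0,T)$. The bracket of two such sequences converges locally uniformly in $t>0$.*

*Proof.* We have $tf_j(t)\le\int_0^tf_j\le e\,\mathcal Lf_j(1/t)$. So the $f_j$ are locally bounded, hence locally equicontinuous by convexity. The same bound shows that $\limsup_j\int_0^tf_j\to0$ as $t\downarrow0$. Every subsequential limit is therefore a limit in $L^1(0,T)$ and has Laplace transform $F$, which determines it. In each product in the bracket, one factor converges in $L^1$ and the other uniformly. ∎

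The functions $\kappa,P$ are continuous in the parameters for $\ell>0$. Also $k$, $p$ and $p'$ are bounded, locally uniformly in the parameters. By (3), (5), (6) and Lemma 4.2, $\bar{\mathcal H}_t$ is jointly continuous in $t\ge0$ and the parameters. In particular, *chains survive small changes of the parameters*.

Let $u_-$ be the infimum of the set where the density $\rho_\kappa(u)$ is positive.

**Lemma 4.3 (Late times).** *If $u_-+\delta>0$, then as $t\to\infty$,*

$$\begin{aligned}\bar{\mathcal H}_t={}&(\kappa'P-\kappa P')(\delta)+r^2\kappa(0)e^{-2\delta t}\\&+2\int_{u>0}\frac{u\,e^{-t(u+\delta)}}{(u+\delta)^2}\big(\kappa(\delta)\Lambda(u)-P(\delta)\big)\rho_\kappa(du)+O\big(te^{-2t(u_-+\delta)}\big).\end{aligned} \tag{14}$$

*Suppose also that $r=0$, and that $\kappa(\delta)\Lambda(u)-P(\delta)$ has a constant strict sign for $\rho_\kappa$-almost all $u$ in a right neighbourhood of $u_-$. Then $\bar{\mathcal H}_t-\bar{\mathcal H}_\infty$ has that sign for all large $t$.*

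*Proof.* Write $k=\kappa(\delta)+\tilde k$, $p=P(\delta)+\tilde p$ and $g=P(\delta)\tilde k-\kappa(\delta)\tilde p$. Then

$$[k,p]_t=\int_0^\infty g-2\int_t^\infty g+\int_{2t}^\infty g+[\tilde k,\tilde p]_t .$$

The last two terms go into the error, as do $\tilde p(2t)$ and the part $u>0$ of the $r^2$ term in (5). We have $\int_0^\infty\tilde k=\kappa'(\delta)-1$, $\int_0^\infty\tilde p=P'(\delta)$ and $\rho_\kappa\{0\}=\kappa(0)$. This proves (14).

The contribution of the neighbourhood of $u_-$ has modulus at least $C_\varepsilon e^{-t(u_-+\delta+\varepsilon)}$ for every $\varepsilon>0$, with $C_\varepsilon>0$. It therefore dominates the rest of the integral and the error. ∎

### 4.2 The collision point: proof of Theorem 3.1

Let $s=\delta=0$. Then $\ell=q^3/\omega$, $\kappa=q^2/\omega$ and $P=q$, so $\kappa P=\ell$. By (6), $(1+\mathcal Lk)\,\mathcal Lp=1/\zeta$, that is,

$$p(t)+\int_0^tk(w)\,p(t-w)\,dw=1. \tag{15}$$

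Use this at time $2t$ in (5). With $p^\circ(t)=t^{1/3}p(t)$ and $k^\circ(t)=t^{2/3}k(t)$,

$$\bar{\mathcal H}_t=1-2\int_0^tp(w)k(2t-w)\,dw=1-2\int_0^1\frac{p^\circ(tw)\,k^\circ(t(2-w))}{w^{1/3}(2-w)^{2/3}}\,dw. \tag{16}$$

We show that $p^\circ$ and $k^\circ$ increase. The measures $\rho_P,\rho_\kappa$ have no atom at $0$, since $P(0)=\kappa(0)=0$. Where $\omega(-u)$ is not real, Lemma 4.1 gives $B=(1-A)^2/A$ and $u=(1-A)^3/A^2$. From $2\operatorname{Re}\omega=1+A-B$ we get

$$|\operatorname{Im}\omega|=\frac{(1-A)\sqrt{4A-1}}{2A}.$$

So $1/4<A<1$ and $0<u<27/4$. The set of such $u$ is non-empty and open. By the last formula it is also closed in $(0,27/4)$, so it is the whole interval. There

$$u^{2/3}\rho_P(u)=\frac{\sqrt{4A-1}}{2\pi A^{1/3}},\qquad u^{1/3}\rho_\kappa(u)=\frac{\sqrt{4A-1}}{2\pi A^{2/3}} .$$

(The law $\rho_P$ is the Fuss–Catalan law [19].) Both right-hand sides increase on $1/4<A<1$. So they decrease in $u$, from the value $\sqrt3/(2\pi)$ at $u=0$.

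Substitute $u=x/t$ in (4) and use $\Gamma(1/3)\Gamma(2/3)=2\pi/\sqrt3$. We find that $p^\circ$ increases strictly to $1/\Gamma(2/3)$, and $k^\circ$ to $1/\Gamma(1/3)$. By (16), $\bar{\mathcal H}_t$ decreases strictly. Dominated convergence in (5) gives

$$\lim_{t\to\infty}\bar{\mathcal H}_t=\frac{\sqrt3}{2\pi}\big[w^{-2/3},w^{-1/3}\big]_1=\frac{\sqrt3}{2\pi}\int_0^1\frac{3(1-x)}{1+x^3}\,dx=\frac{\sqrt3\ln2}{\pi}. \tag{17}$$

Here we substituted $x^3=w/(2-w)$ and used $\frac{3(1-x)}{1+x^3}=\frac2{1+x}-\frac{2x-1}{x^2-x+1}$. The training error tends to $\rho_Y\{0\}=\lim_{\ell\downarrow0}\ell P/\kappa=0$.

For finite $n=N=d$, the matrices $X$ and $\Theta$ are almost surely invertible. The flow converges to the solution of $Za/\sqrt N=Y$. This solution satisfies $\Theta^Ta/\sqrt N=\beta$, so it has zero test error. This proves part 1.

For $\delta>0$, Lemma 4.3 gives $\bar{\mathcal H}_\infty=P^2(\kappa/P)'=1/(3-2q)$, and $q\to0$ as $\delta\downarrow0$. This is part 2.

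Label noise adds $s^2$ to $p$ and leaves $k$ unchanged. It therefore adds $s^2(1+\int_0^tk-\int_t^{2t}k)$ to the error. Since $\int_0^tk\sim t^{1/3}/\Gamma(4/3)$, part 3 follows. ∎

### 4.3 The critical window: proofs of Theorem 3.2 and Corollary 3.3

Put $q=\eta Q$ in (1). Under (7), $\eta^{-3}L$ converges locally uniformly in $Q>0$ to the right-hand side of (8). That function increases from $0$ to $\infty$ on the half-line where its factors are positive. By monotonicity, $q(\eta^3\ell)/\eta\to Q(\ell)$ locally uniformly in $\ell>0$. Hence

$$\eta^{-1}P(\eta^3\ell)\to\hat s^2+Q,\qquad \eta^{-2}\kappa(\eta^3\ell)\to Q^2+\hat\psi Q-\hat\nu^2 .$$

Let $k_\eta(T)=\eta^{-2}k(T/\eta^3)$ and $p_\eta(T)=\eta^{-1}p(T/\eta^3)$. By (6), their Laplace transforms converge to those in the theorem, which vanish at infinity. Lemma 4.2 gives

$$[k,p]_{T/\eta^3}=[k_\eta,p_\eta]_T\to[k_*,p_*]_T .$$

At $t=T/\eta^3$ the first term of (5) is $O(\eta)$. Since $e^{-x}\le1/(1+x)$, the last term is at most $r^2\kappa(1/(2t))=O(\eta^2)$. This proves the convergence.

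Inverting (8) near infinity gives a convergent series in powers of $\zeta^{-1/3}$,

$$Q(\hat\delta+\zeta)=\zeta^{1/3}-\frac{\hat\phi+\hat\psi}{3}+O(\zeta^{-1/3}).$$

The resulting series for $\mathcal Lk_*$ and $\mathcal Lp_*$ may be inverted term by term, by Fubini's theorem and uniqueness of Laplace transforms. So, for some constant $C$,

$$k_*(T)=\frac{T^{-2/3}}{\Gamma(1/3)}+C\,T^{-1/3}+O(1),\qquad p_*(T)=\frac{T^{-1/3}}{\Gamma(2/3)}+\hat s^2-\frac{\hat\phi+\hat\psi}{3}+O(T^{1/3}).$$

The bracket of the leading terms is $h_0$, by (17). The constant $C$ does not contribute at order $T^{1/3}$, by antisymmetry. Finally $[w^{-2/3},1]_T/\Gamma(1/3)=h_1T^{1/3}$. This proves (9).

If $t\to\infty$ and $\eta^3t\to0$, then (7) also holds with the scale $t^{-1/3}$ and all limits zero. In that case $Q=\zeta^{1/3}$ and $h\equiv h_0$. Taking $T=1$ gives the last claim. ∎

*Proof of Corollary 3.3.* In both parts $\phi>1$ and $\psi\ge1$, so $\omega(0)=1$. Therefore $p(\infty)=s^2$ and $1+\int_0^\infty k=\phi/(\phi-1)$. From (5) and dominated convergence,

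$$\bar{\mathcal H}_t\le\frac{\phi}{\phi-1}\,p(t),\qquad \bar{\mathcal H}_\infty=\frac{\phi\,s^2}{\phi-1}. \tag{18}$$

In part 1 the plateau follows from Theorem 3.2. Equation (1) gives $q(\eta+q)^2\le\psi\ell$. Hence $p(t)\le P(1/t)\le\psi/(\eta^2t)$, and (18) bounds the test error. With $\ell=1/(2t)$,

$$\bar{\mathcal H}^{\rm train}_t\le\frac{\ell P}{\kappa}=\frac{q(\eta+q)}{\phi}\le\frac{(\psi\ell)^{2/3}}{\phi}\le\ell^{2/3}.$$

In part 2, (9) and (10) give $T_0$ such that $h>h_0$ on $(0,T_0]$. In view of (18), only the minimum remains to be checked. Take any sequence of times $t\le t_\eta$ with $\eta\downarrow0$. Along a subsequence, one of three cases occurs.

- If $t$ converges, then $\bar{\mathcal H}_t$ tends to a value above $h_0$, by continuity and Theorem 3.1.
- If $t\to\infty$ and $\eta^3t\to0$, it tends to $h_0$.
- If $\eta^3t\to T\in(0,T_0]$, it tends to $h(T)>h_0$.

So the minimum tends to $h_0$. ∎

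### 4.4 The end of training: proof of Theorem 3.4

For non-critical parameters, $\omega(0)$ is a simple zero of $L$. So $\omega$ continues analytically, with real values, across $\ell=0$. Hence $u_->0$.

On $(-u_-,\infty)$ the function $\omega$ is analytic, decreasing and inverse to $L$. So $L$ has no critical point in $(0,\omega(-u_-))$. The point $\omega(-u_-)$ is itself critical. Otherwise $\omega$ would be real on a neighbourhood of $-u_-$, contrary to the definition of $u_-$. Thus $\omega(-u_-)=\omega_-$, and

$$\kappa(\delta)\Lambda(u_-)-P(\delta)=S_c-s^2 .$$

Since $\Lambda$ is continuous, Lemma 4.3 gives the theorem. ∎

### 4.5 Constructing descents: proof of Theorem 3.5(1, 2)

Say that a curve *ends rising* if $\bar{\mathcal H}_t<\bar{\mathcal H}_\infty$ for all large $t$, and *ends falling* if the reverse strict inequality holds.

Suppose a chain finishes with a fall at $t_j$ and the curve ends rising. Choose $t_j<t'<t''$ with $\bar{\mathcal H}_{t'}<\bar{\mathcal H}_{t''}$. Replace $t_j$ by whichever of $t_j,t'$ has the smaller error, and append $t''$. This lengthens the chain by one. The symmetric statement also holds. Since chains survive small perturbations, *each sufficiently small perturbation that reverses the ending lengthens the chain*.

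**Part 1.** Start from Corollary 3.3(2) with $\hat\psi=0$ and $\eta$ small. Then $\psi=1<\phi$, $s>0$, $\nu=r=\delta=0$, and there is a chain of length 3.

Now take $1<\psi<\phi$. These parameters are non-critical, and $\omega_->\omega(0)=1$. So $\Lambda(u_-)>1/(c(\psi-1))$.

By (3), $P(\delta)/\kappa(\delta)$ is strictly decreasing and at most $(1+s^2)/\delta$. It diverges as $\delta\downarrow0$, because $\kappa(0)=0$ and $s>0$. It therefore equals $\Lambda(u_-)$ at a unique $\delta_c>0$, and

$$\delta_c\le c\,(1+s^2)(\psi-1).$$

For $\psi$ close to $1$ and $\delta=\delta_c$, the chain of length 3 thus survives.

The right-hand side of (13) decreases in $A$, and (13) extends to $u_-$ by continuity. So $\Lambda(u)<\Lambda(u_-)$ wherever the density is positive. By Lemma 4.3 the curve at $\delta_c$ ends rising, which gives length 4.

For $\delta$ slightly above $\delta_c$ we have $\kappa(\delta)\Lambda(u_-)>P(\delta)$. The curve then ends falling, which gives length 5. This chain survives for small $\nu>0$.

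**Part 2.** Let $r=\delta=0$. For $w$ near $1-\nu$ and $\psi$ large, define $\phi$ by $\Delta(w^2,(1-w)^2)=0$:

$$\phi=w^2+\frac{w^2\big((1-w)^2+\nu^2\big)^2}{(1-w)^2(\psi-w^2)} .$$

Then $w^2<\phi<1<\psi$, and $L'(w)=0$ by (12). By (11),
$$\psi L''=\frac{2\phi\psi}{\omega^3}+\frac{2\nu^4}{q^3}-2>0\quad\text{on }(0,\sqrt\phi).$$
So $\omega_-=w$, and within this interval $L'<0$ exactly to the left of $w$.

At $\ell=0$ we have $D=\phi$, that is, $\phi q/\omega=q+\nu^2$. Hence $\kappa(0)=c(\psi-\phi)q/\omega>0$ and

$$S_c=\frac{w^2(\psi-\phi)}{\phi(\psi-w^2)}\,\big(q(0)+\nu^2\big)-q(0)\ \longrightarrow\ \nu^2\qquad(\psi\to\infty).$$

Fix $\psi$ so large that $S_c>0$ at $w=1-\nu$. Note that $S_c$ is continuous in $w$.

We next find how $\Lambda$ varies near the edge. Let $\omega=\omega(-u)$ be non-real with $u$ close to $u_-$, and set $\omega'=1-|q|$. This real number is close to $w$, has the same $B$ as $\omega$, and satisfies $0<\omega'<|\omega|$. Therefore

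$$-\psi L'(\omega')=\Delta(\omega'^2,B)>\Delta(A,B)=0 .$$

So $\omega'<w$, which means $B>(1-w)^2$. The function $(B+\nu^2)^2/B$ decreases for $B<\nu^2$ and increases for $B>\nu^2$. Comparing $\Delta(A,B)=0$ with $\Delta(w^2,(1-w)^2)=0$ gives, for such $u$,

$$\Lambda(u)<\Lambda(u_-)\ \text{ if } w=1-\nu,\qquad \Lambda(u)>\Lambda(u_-)\ \text{ if } w>1-\nu .$$

Now apply Lemma 4.3 four times.

1. Take $w=1-\nu$ and $s^2=S_c$. The curve starts downwards and ends rising, so it has a chain of length 2.
2. Increase $w$ slightly, keeping $s^2=S_c$. The curve ends falling. This gives length 3, so there are two descents with $r=\delta=0$.
3. Increase $s$ slightly. The curve ends rising, which gives length 4.
4. Take small $r>0$ and small $\delta\in(0,u_-)$. The term $r^2\kappa(0)e^{-2\delta t}$ now dominates the time dependence in (14). The curve ends falling, which gives length 5. ∎

### 4.6 Bounding the number of descents: proof of Theorem 3.5(3)

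We use three published facts.

- **(F1)** If $f(x,y)$ is semialgebraic and integrable in $y$ for every $x$, then $x\mapsto\int f(x,y)\,dy$ is a polynomial in globally subanalytic functions and their logarithms [22]. In particular it is definable in the structure $\mathbb R_{\rm an,exp}$.
- **(F2)** This structure is o-minimal [23]. So in a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
- **(F3)** A Laplace integral $\int_0^\infty e^{-tx}\Phi(x)\,dx$ that converges absolutely for $t>0$ and is not identically zero has at most as many positive zeros as $\Phi$ has sign changes [24].

By Lemma 4.1(1), $\omega(\ell)$ is a semialgebraic function of the six parameters and of $\ell$ in the upper half-plane. Limits of semialgebraic functions are semialgebraic. So the densities $\rho_\kappa(u),\rho_P(u)$ and the numbers $\kappa(0),\kappa(\delta),P(\delta)$ are semialgebraic as well.

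By (4), $k$ and $p$ are Laplace transforms of finite, compactly supported measures $m_k$ and $m_p$. The sum of the first and last terms in (5) is the Laplace transform of another such measure $m_0$. Each of these three measures consists of a density and at most two atoms, all semialgebraic in the parameters. Moreover,

$$[k,p]_t=t\int_0^2\operatorname{sgn}(1-y)\,k(ty)\,p(t(2-y))\,dy=t\int e^{-tw}\,m_1(dw),$$

where $m_1$ is the image of $\operatorname{sgn}(1-y)\,dy\,m_k(dv)\,m_p(du)$ under $w=yv+(2-y)u$.

Differentiating (5) gives
$$\frac{d\bar{\mathcal H}_t}{dt}=\int e^{-tw}\big(m_1(dw)-w\,m_0(dw)\big)-t\int e^{-tw}w\,m_1(dw)=t^2\int_0^\infty e^{-tx}\Phi(x)\,dx,$$
where
$$\Phi(x)=\int(x-w)_+\big(m_1(dw)-w\,m_0(dw)\big)-\int\mathbf 1_{w<x}\,w\,m_1(dw).$$

The function $\Phi$ grows at most linearly. It is a finite sum of absolutely convergent integrals of semialgebraic functions. By (F1) it is definable, jointly in $x$ and the parameters. By (F2), the number of components of $\{x:\Phi(x)>0\}$ is bounded by an absolute constant, and so is the number of sign changes of $\Phi$. The derivative of $\bar{\mathcal H}$ is negative near $t=0$, so (F3) completes the proof. ∎

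## 5 Conclusion

Plateaus and epoch-wise descents in the RF model do not require random initial weights. Near the collision of the two spikes they arise from the slow modes of the product of the data matrix and the first layer. The difference between the gradient flow plateau $\sqrt3\ln2/\pi$ and the ridgeless value $1/3$ is enough to force a second descent.

Two questions remain open. The largest possible number of descents is finite and at least three, but we do not know its value. At finite $n=N=d$ the plateau must end, and setting $\eta=1/d$ in Theorem 3.2 suggests that it does so at times of order $d^3$. Our proofs take $d\to\infty$ first and do not cover that regime.

## References

1. A. Bodin, N. Macris. Model, sample, and epoch-wise descents: exact solution of gradient flow in the random feature model. NeurIPS 2021, arXiv:2110.11805.
2. M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. PNAS 116, 2019.
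3. P. Nakkiran et al. Deep double descent: where bigger models and more data hurt. arXiv:1912.02292.
4. A. Power et al. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
5. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.
6. S. Mei, A. Montanari. The generalization error of random features regression: precise asymptotics and double descent curve. arXiv:1908.05355.
7. S. d'Ascoli, L. Sagun, G. Biroli. Triple descent and the two kinds of overfitting. arXiv:2006.03509.
8. R. Heckel, F. F. Yilmaz. Early stopping in deep networks: double descent and how to eliminate it. arXiv:2007.10099.
9. C. Stephenson, T. Lee. When and how epochwise double descent happens. arXiv:2108.12006.
10. M. Pezeshki, A. Mitra, Y. Bengio, G. Lajoie. Multi-scale feature learning dynamics: insights for double descent. arXiv:2112.03215.
11. A. Bodin, N. Macris. Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757.
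12. A. Atanasov, B. Bordelon, J. Zavatone-Veth, C. Paquette, C. Pehlevan. Two-point deterministic equivalence for stochastic gradient dynamics in linear models. arXiv:2502.05074.
13. N. Levi, A. Beck, Y. Bar-Sinai. Grokking in linear estimators. ICLR 2024.
14. M. Xu, G. Vardi, I. Safran. To grok grokking: provable grokking in ridge regression. Preprint, 2026.
15. J. Rocks, P. Mehta. Bias-variance decomposition of overparameterized regression with random linear features. Phys. Rev. E 106, 2022.
16. F. Bach. High-dimensional analysis of double descent for linear regression with random projections. SIAM J. Math. Data Sci. 6, 2024.
17. C. Ma, L. Wu, W. E. The slow deterioration of the generalization error of the random feature model. arXiv:2008.05621.
18. C. Louart, Z. Liao, R. Couillet. A random matrix approach to neural networks. Ann. Appl. Probab. 28, 2018.
19. K. Penson, K. Życzkowski. Product of Ginibre matrices: Fuss–Catalan and Raney distributions. Phys. Rev. E 83, 2011.
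20. J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. J. Physique I 2, 1992.
21. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, Sect. XIV.3.
22. G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. Illinois J. Math. 44, 2000. See also R. Cluckers, D. Miller, Duke Math. J. 156, 2011.
23. L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. Ann. of Math. 140, 1994.
24. G. Pólya, G. Szegő. *Problems and Theorems in Analysis II*, Part V, Ch. 1.
25. A. Varchenko. Estimate of the number of zeros of an Abelian integral depending on a parameter and limit cycles; A. Khovanskii. Real analytic varieties with the finiteness property and complex Abelian integrals. Both in Funct. Anal. Appl. 18, 1984.

## Appendix A. High-dimensional limit

We prove Proposition 2.1. Step 2 is the resolvent argument of [18]. Step 3 is the leave-one-out identity behind generalized cross-validation, applied with two ridge parameters; compare [12].

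**Step 1: conditioning.** Given $(\Theta,\beta)$, the pairs $(z_i,y_i)$ are i.i.d. Put $\Sigma=\mathbb E\,zz^T$, $b=\mathbb E\,zy$ and $\varrho_j=\|\theta_j\|/\sqrt d$. With probability tending to one:

- $\|\Theta\|=O(\sqrt d)$ and $\sum_j(\varrho_j-1)^2=O(1)$;
- all $|\varrho_j-1|$, and all $|\theta_i^T\theta_j|/d$ with $i\ne j$, are $O(\sqrt{\log d/d})$.

Since $\sigma$ is Lipschitz, $\|\sigma(\varrho G)-\sigma(G)\|_{L^2}=O(|\varrho-1|)$. Hermite expansion then shows that $\Sigma-\Theta\Theta^T/d-\nu^2I$ has entries $O(\log d/d)$ off the diagonal and $O(\sqrt{\log d/d})$ on it. Its Frobenius norm is thus $O(\log d)$. Likewise $\|\mathbb Ez\|=O(1)$ and $\|b-\Theta\beta/d\|\to0$.

The Marchenko–Pastur law and concentration of quadratic forms in $\beta$ now give, in probability and locally uniformly in $x>0$,

$$b^T(\Sigma+x)^{-1}b\to\Omega(x),\qquad \frac1d\operatorname{Tr}\Sigma(\Sigma+x)^{-1}\to D(\Omega(x)). \tag{19}$$

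Here $\Omega(x)\in(0,1)$ solves $x=(\psi-D(\Omega))(1-\Omega)/\Omega$. It has the form $\int(v+x)^{-1}m(dv)$ for a non-zero positive measure $m$ with compact support in $[0,\infty)$.

Passing to subsequences, we may fix $(\Theta,\beta)$ such that all this holds and $\|\beta\|^2/d\to1$. Expectations below are conditional on them.

The vector $z$ is an $O(1)$-Lipschitz function of a standard Gaussian vector and has bounded mean. It is therefore sub-Gaussian with a bounded constant. So $\|\Sigma\|=O(1)$, and $\|Z\|=O(\sqrt d)$ both in every $L^m$ and with probability tending to one. The Poincaré inequality gives $\operatorname{Var}(z^TWz)\le Cd\,\|W\|^2$ for any fixed matrix $W$.

**Step 2: one resolvent.** Fix $\ell>0$. Let $R=(Z^TZ/N+\ell)^{-1}$, and let $R_1$ be the same matrix with the first sample removed. Put

$$g_1=z_1^TR_1z_1/N,\qquad \gamma=\mathbb E\operatorname{Tr}(\Sigma R)/N .$$

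Removing a sample changes $\operatorname{Tr}(\Sigma R)/N$ by $O(1/N)$. The Efron–Stein inequality and the variance bound above give $g_1-\gamma\to0$ in $L^2$.

Let $\bar R=\big(\frac nN\frac{\Sigma}{1+\gamma}+\ell\big)^{-1}$. Since $Rz_1=R_1z_1/(1+g_1)$,

$$\mathbb ER-\bar R=\frac nN\,\mathbb E\Big[\frac{(R-R_1)\Sigma}{1+\gamma}+R_1z_1z_1^T\Big(\frac1{1+\gamma}-\frac1{1+g_1}\Big)\Big]\bar R .$$

Test this against two unit vectors. The first term is $O(1/N)$ by the Sherman–Morrison formula. The second tends to zero by Hölder's inequality. Both bounds are uniform, so $\|\mathbb ER-\bar R\|\to0$.

Take a limit point of the bounded sequence $\gamma$, and set $x=\ell(1+\gamma)/c$ and $\omega=\Omega(x)$. By (19), $\gamma/(1+\gamma)=D(\omega)/\phi$. With the equation for $\Omega$, this gives $L(\omega)=\ell$ and $D<\min(\phi,\psi)$. So the limit point is unique, $\ell(1+\gamma)\to\kappa(\ell)$, and $\omega(\ell)=\Omega(\kappa(\ell)/c)$.

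The positive measures $f\mapsto\mathbb E\operatorname{Tr}\big(\Sigma f(Z^TZ/N)\big)/N$ therefore converge to a compactly supported measure $\rho_\kappa$ satisfying (3).

It follows that $\kappa$ preserves the upper half-plane, so $\omega=\Omega(\kappa/c)$ maps it into the lower one. Also $\omega$ is real-analytic on $(0,\infty)$, and is analytic and zero at infinity. Hence $\omega(\ell)=\int(u+\ell)^{-1}m'(du)$ for a positive measure $m'$ with compact support in $[0,\infty)$. Since $\omega(0)\le1$, the measure $\rho_P$ given by $m'(du)/u$ plus an atom of mass $P(0)$ at zero is finite. It satisfies (3).

Let $e(\ell)=y_0-z_0^TRZ^TY/N$ be the residual of ridge regression on a fresh sample. Its fourth moment is bounded, and

$$\mathbb E[y_0\,e(\ell)]=\mathbb Ey_0^2-\frac nN\,\mathbb E\frac{b^TR_1z_1y_1}{1+g_1}\ \longrightarrow\ 1+s^2-\omega(\ell)=P(\ell). \tag{20}$$

**Step 3: two resolvents.** Append the fresh sample to the data, obtaining $\tilde Z$ and $\tilde Y$. Let $S_\ell=(\tilde Z\tilde Z^T/N+\ell)^{-1}$. The Schur complement formula gives

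$$(S_\ell\tilde Y)_0=\frac{e(\ell)}{\ell\,(1+z_0^TRz_0/N)}=\frac{e(\ell)}{\kappa(\ell)}+o_{L^2}(1).$$

The $n+1$ samples are exchangeable. With (20), this yields

$$\frac{\mathbb E\,\tilde Y^TS_\ell\tilde Y}{n+1}\to\frac{P(\ell)}{\kappa(\ell)},\qquad \frac{\mathbb E\,\tilde Y^TS_\ell S_{\ell'}\tilde Y}{n+1}=\frac{\mathbb E[e(\ell)e(\ell')]}{\kappa(\ell)\kappa(\ell')}+o(1).$$

The first limit provides $\rho_Y$ and the limit of the mean training error. Combining the two through $S_{\ell'}-S_\ell=(\ell-\ell')S_\ell S_{\ell'}$ gives, for $\ell\ne\ell'$,

$$\mathbb E[e(\ell)e(\ell')]\to\frac{\kappa(\ell)P(\ell')-\kappa(\ell')P(\ell)}{\ell-\ell'}. \tag{21}$$

**Step 4: back to time.** Let $e_t$ be the test residual of the flow started at zero. Its Laplace transform is $e(\delta+\zeta)/\zeta$. Since $\|\dot a_t\|\le\|Z^TY\|/\sqrt N$, we have $\|e_t-e_{t'}\|_{L^2}\le C|t-t'|$. So the functions $\mathbb E[e_te_{t'}]$ are locally equicontinuous and uniformly of polynomial growth. By (6) and (21), every limit point has double Laplace transform

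$$\frac{(1+\mathcal Lk(\zeta))\,\mathcal Lp(\zeta')-(1+\mathcal Lk(\zeta'))\,\mathcal Lp(\zeta)}{\zeta-\zeta'}.$$

The double transform of $f(t+t')$ is $(\mathcal Lf(\zeta')-\mathcal Lf(\zeta))/(\zeta-\zeta')$. By the convolution rule in the variable $t$, the last display is therefore the transform of

$$p(t+t')+\int_0^t\big(k(w)\,p(t+t'-w)-p(w)\,k(t+t'-w)\big)\,dw .$$

Setting $t'=t$ gives the first two terms of (5). The initial weights are centered and independent of the data. They add $r^2\,\mathbb E\operatorname{Tr}\big(\Sigma e^{-2t(Z^TZ/N+\delta)}\big)/N$ to the mean error, and this converges to the last term.

**Step 5: concentration.** Fix $t$. On the convex set where $\|Z\|,\|Y\|,\|a_0\|\le C\sqrt d$, the differential equation shows that $a_t$ is an $O(1)$-Lipschitz function of $(Z,Y,a_0)$. These in turn are $O(1)$-Lipschitz functions of the Gaussian variables $(X,\xi,a_0)$, in Euclidean norm.

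So $\sqrt{\mathcal H_t}$ and $\sqrt{\mathcal H_t^{\rm train}}$ agree, with probability tending to one, with $O(d^{-1/2})$-Lipschitz functions of a Gaussian vector. Both errors have bounded second moments. By Gaussian concentration they differ from their means by $o(1)$ in probability. ∎
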